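\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cN}{\mathcal N}

\title{A direct Cauchy proof for self-adaptive inertial projection algorithms\\ for split variational inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that the inertial hybrid projection algorithm of Zhou, Tan and Li converges strongly to the nearest solution of a split variational inclusion problem. The auxiliary constraint of the algorithm is a nonnegative combination of the earlier cuts. Together with monotonicity, this shows directly that the iterates form a Cauchy sequence, so weak convergence and demiclosedness are not needed. The original statement is false as printed, because it lets two parameter sequences tend to zero arbitrarily fast. We give counterexamples, and we prove the full conclusion under the single extra assumption that the minimum of the two parameters does not tend to zero. The shrinking projection algorithm is covered as well.
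\end{abstract}

\section{Introduction}

The split variational inclusion problem (SVIP) asks for a zero of one maximal monotone mapping that a given linear operator sends to a zero of another. It grew out of the work of Censor et al.\ \cite{CGR}, Moudafi \cite{Mou} and Byrne et al.\ \cite{BCGR}, and it contains the split feasibility and split minimization problems. Zhou, Tan and Li \cite{ZTL} approached it by combining the inertial step of Alvarez and Attouch \cite{AA}, a self-adaptive stepsize of the kind used by L\'opez et al.\ \cite{LMWX}, and the hybrid \cite{NT} or shrinking \cite{TTK} projection step. Their main result, \cite[Theorem 3.1]{ZTL}, asserts that the hybrid algorithm converges strongly to the solution nearest to the starting point.

The hybrid step goes back to Haugazeau \cite{Hau}. The convergence proofs known to us, from \cite{SS,BC,NT} to the recent papers \cite{Alv,Mad}, all end in the same way. One extracts weak cluster points, shows that they are solutions, and upgrades weak convergence to strong convergence. In \cite{ZTL} the last two tasks are left to the demiclosedness principle and to a lemma of Martinez-Yanes and Xu \cite{MX}. Su and Qin \cite{SQ} replaced these tools by a Cauchy argument, but they changed the algorithm so that the sets onto which one projects are nested. Weak compactness has also been removed by proof mining for Halpern-type iterations \cite{FLP} and for Dykstra's algorithm \cite{Pin}.

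We make two contributions. The first is a Cauchy argument for the hybrid algorithm itself, whose sets are not nested. The inequality defining its auxiliary half-space $Q_k$ is a nonnegative combination of those defining the earlier cuts $C_1,\dots,C_{k-1}$. By monotonicity, suitable late iterates almost satisfy each of these cuts. They therefore almost lie in $Q_k$, and this is a Cauchy estimate. Aggregating cuts by multipliers is a familiar device in bundle methods \cite{Kiw}, and cuts written in terms of graph points appear in \cite{SS,ACS}. The proof that $x_{n+1}-x_n\to0$ is the classical one. What we have not seen before is the use of aggregation to obtain the Cauchy property.

The second contribution is a correction of the statement. Theorem 3.1 of \cite{ZTL} requires only $\beta_n>0$ and $0<\sigma_n<2$ of its resolvent and stepsize parameters, and in that generality it fails on the real line. Its proof treats the resolvents as fixed mappings and tacitly keeps $\sigma_n(2-\sigma_n)$ away from zero. The natural repair is to assume $\inf\beta_n>0$ and $0<\inf\sigma_n\le\sup\sigma_n<2$. We assume less, namely $\min\{\beta_n,\sigma_n\}\not\to0$. These comments concern the arXiv text of November 2020; we have not examined any later version.

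Section \ref{s2} states the problem and the facts we use. The convergence proofs are in Section \ref{s3}, and Section \ref{s4} records some consequences. Section \ref{s5} contains the counterexamples.

\section{The problem and preliminaries}\label{s2}

\subsection{Split variational inclusion problem}

All Hilbert spaces are real. For maximal monotone mappings $B_i:H_i\to2^{H_i}$ $(i=1,2)$ and a bounded linear operator $A:H_1\to H_2$, the SVIP consists in finding a point of
\[
\Omega=\{x\in H_1:\ 0\in B_1(x),\ 0\in B_2(Ax)\}.
\]

\subsection{Preliminaries}

Arrows always denote convergence in norm. A mapping $B:H\to2^H$ is monotone if $\langle a-b,x-y\rangle\ge0$ whenever $a\in B(x)$ and $b\in B(y)$. It is maximal monotone if, in addition, it has no proper monotone extension. Its graph is then closed in norm, since the closure of a monotone graph is monotone.

We take for granted only the two classical facts needed to define the algorithms.
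\begin{description}
\item[(I)] If $B$ is maximal monotone and $\beta>0$, the resolvent $J^B_\beta=(I+\beta B)^{-1}$ is single-valued and defined on all of $H$. Thus $y=J_\beta^Bx$ means $(x-y)/\beta\in B(y)$.
\item[(II)] A nonempty closed convex set $D\subset H$ has a unique point $y=P_Da$ nearest to a given $a\in H$, and $\langle y-a,x-y\rangle\ge0$ for all $x\in D$.
\end{description}
The next lemma is the textbook Lagrange multiplier rule for two affine constraints. We include its proof for completeness.

\begin{lemma}\label{mult}
Let $f,g:H\to\mathbb R$ be continuous affine functions such that $D=\{f\ge0\}\cap\{g\ge0\}$ is nonempty, and let $y=P_Da$. Then there are $\lambda,\mu\ge0$ with
\[
\langle y-a,x-y\rangle=\lambda f(x)+\mu g(x),\qquad\forall x\in H.
\]
\end{lemma}

\begin{proof}
Let $K$ be the convex cone generated by the gradients of those of $f,g$ that vanish at $y$. It is $\{0\}$, a ray, a line or a plane sector, so it is closed. Put $e=P_K(y-a)$ and $h=e-(y-a)$. By (II), $\langle h,e\rangle=0$ and $\langle h,\cdot\rangle\ge0$ on $K$. Hence $y+th\in D$ for small $t>0$, and (II) gives $0\le\langle y-a,h\rangle=-\|h\|^2$. So $y-a\in K$. With the corresponding coefficients $\lambda,\mu$, the two sides of the identity have the same gradient and vanish at $y$.
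\end{proof}

\section{The self-adaptive inertial hybrid and shrinking projection algorithms}\label{s3}

The data are those of \cite{ZTL}:
\begin{description}
\item[(C1)] $A:H_1\to H_2$ is a bounded linear operator between Hilbert spaces, and $A^*$ is its adjoint;
\item[(C2)] $B_1$ and $B_2$ are maximal monotone on $H_1$ and $H_2$, respectively.
\end{description}
So are the first two parameter conditions. In them, $r_n=(I-J^{B_2}_{\beta_n})Az_n$ is the residual at the inertial point $z_n$ defined below. It vanishes exactly when $0\in B_2(Az_n)$.
\begin{description}
\item[(P1)] $\{\alpha_n\}$ is a bounded real sequence, and $\beta_n>0$;
\item[(P2)] $\sigma_n\in(0,2)$, and $\gamma_n=\sigma_n\|r_n\|^2/\|A^*r_n\|^2$ if $r_n\ne0$, while $\gamma_n=0$ if $r_n=0$.
\end{description}
We add a third. By Examples \ref{ex1} and \ref{ex2}, neither of its two inequalities can be omitted.
\begin{description}
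\item[(P3)] For some $c>0$, the set $\cN=\{n:\beta_n\ge c,\ \sigma_n\ge c\}$ is infinite.
\end{description}

\subsection{Strong convergence of the inertial hybrid projection algorithm}

\noindent\textbf{Algorithm 3.1} (\cite{ZTL}). Choose $x_0,x_1\in H_1$, and for $n\ge1$ compute
\[
\left\{\begin{aligned}
&z_n=x_n+\alpha_n(x_n-x_{n-1}),\\
&w_n=z_n-\gamma_nA^*r_n,\qquad u_n=J^{B_1}_{\beta_n}w_n,\\
&C_n=\{x\in H_1:\|u_n-x\|^2\le\|z_n-x\|^2-\theta_n\},\\
&Q_n=\{x\in H_1:\langle x_n-x_1,x_n-x\rangle\le0\},\\
&x_{n+1}=P_{C_n\cap Q_n}x_1,
\end{aligned}\right.
\]
where $\theta_n=2\gamma_n\|r_n\|^2-\gamma_n^2\|A^*r_n\|^2$.

\medskip
We have $C_n=\{f_n\ge0\}$ and $Q_n=\{g_n\ge0\}$ for the continuous affine functions
\begin{align*}
f_n(x)&=\|z_n-x\|^2-\|u_n-x\|^2-\theta_n,\\
g_n(x)&=2\langle x_n-x_1,x-x_n\rangle=\|x-x_1\|^2-\|x_n-x_1\|^2-\|x-x_n\|^2.
\end{align*}
Put $s_n=w_n-u_n$ and $v_n=Az_n-r_n$. By (I),
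\begin{equation}\label{graph}
s_n/\beta_n\in B_1(u_n),\qquad r_n/\beta_n\in B_2(v_n).
\end{equation}

\begin{lemma}\label{cut}
Let (C1)--(C2) and (P1)--(P2) hold, and let $p\in\Omega$. For any $z_n\in H_1$, the stepsize $\gamma_n$ is well defined,
\begin{equation}\label{id}
f_n(x)=\|s_n\|^2+2\langle s_n,u_n-x\rangle+2\gamma_n\langle r_n,v_n-Ax\rangle,\qquad\forall x\in H_1,
\end{equation}
and $f_n(p)\ge\|s_n\|^2$.
\end{lemma}

\begin{proof}
Monotonicity of $B_2$ gives $\langle r_n,v_n-Ap\rangle\ge0$, that is, $\langle A^*r_n,z_n-p\rangle\ge\|r_n\|^2$. So $A^*r_n\ne0$ when $r_n\ne0$. To get \eqref{id}, compare the expansions
\[
\|u_n-x\|^2+\|s_n\|^2+2\langle s_n,u_n-x\rangle=\|w_n-x\|^2=\|z_n-x\|^2-\theta_n-2\gamma_n\langle r_n,v_n-Ax\rangle.
\]
At $x=p$, both inner products in \eqref{id} are nonnegative by \eqref{graph} and monotonicity.
\end{proof}

\begin{theorem}\label{main}
Let (C1)--(C2) and (P1)--(P3) hold, and let $\Omega\neq\emptyset$. Then Algorithm 3.1 is well defined, and $\{x_n\}$ converges strongly to $P_\Omega x_1$, the unique point of $\Omega$ nearest to $x_1$.
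\end{theorem}

\begin{proof}
Let $p$ be any point of $\Omega$.

\emph{Step 1. The iterates exist.} We have $g_1=0$. Suppose that $x_n$ exists and $g_n(p)\ge0$. By Lemma \ref{cut}, $p\in C_n\cap Q_n$. So $x_{n+1}$ exists, and Lemma \ref{mult} gives
\begin{equation}\label{agg}
g_{n+1}=\lambda_nf_n+\mu_ng_n\quad\text{for some }\lambda_n,\mu_n\ge0.
\end{equation}
In particular $g_{n+1}(p)\ge0$, and the induction continues.

\emph{Step 2. The residuals vanish along $\cN$.} Put $d_n=\|x_n-x_1\|$. The inequalities $g_n(p)\ge0$ and $g_n(x_{n+1})\ge0$ give
\[
d_n\le\|p-x_1\|,\qquad\|x_{n+1}-x_n\|^2\le d_{n+1}^2-d_n^2.
\]
So $\{x_n\}$ is bounded, $d_n$ increases to a finite limit $d$, and $x_{n+1}-x_n\to0$. By (P1), $z_n-x_n\to0$. By (P2), $\gamma_n\|A^*r_n\|^2=\sigma_n\|r_n\|^2$, whence
\[
\theta_n=(2-\sigma_n)\gamma_n\|r_n\|^2\ge0,\qquad\sigma_n\|r_n\|\le\|A\|\,\|\gamma_nA^*r_n\|.
\]
Now $x_{n+1}\in C_n$ gives $\|u_n-x_{n+1}\|\le\|z_n-x_{n+1}\|\to0$, so $u_n-z_n\to0$. With Lemma \ref{cut} we obtain
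\[
\|s_n\|^2\le\|z_n-p\|^2-\|u_n-p\|^2\to0,\qquad\sigma_n\|r_n\|\le\|A\|\,\|z_n-u_n-s_n\|\to0.
\]
Therefore, as $n\to\infty$ in $\cN$,
\begin{equation}\label{res}
u_n-x_n\to0,\qquad s_n/\beta_n\to0,\qquad v_n-Ax_n\to0,\qquad r_n/\beta_n\to0.
\end{equation}

\emph{Step 3. The whole sequence is Cauchy.} Fix $k\ge1$ and let $n\to\infty$ in $\cN$. By \eqref{graph}, monotonicity and \eqref{res},
\[
\langle s_k,u_k-u_n\rangle\ge\beta_k\langle s_n/\beta_n,u_k-u_n\rangle\to0,\qquad
\langle r_k,v_k-v_n\rangle\ge\beta_k\langle r_n/\beta_n,v_k-v_n\rangle\to0.
\]
So \eqref{id} and \eqref{res} give $\liminf_{n\in\cN}f_k(x_n)\ge0$. Since $g_1=0$, induction on $k$ using \eqref{agg} yields
\begin{equation}\label{key}
\liminf_{n\in\cN}g_k(x_n)\ge0,\qquad\forall k\ge1.
\end{equation}
But $g_k(x_n)=d_n^2-d_k^2-\|x_n-x_k\|^2$, so \eqref{key} says that $\limsup_{n\in\cN}\|x_n-x_k\|^2\le d^2-d_k^2$. By the triangle inequality through $x_n$,
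\[
\|x_k-x_l\|\le\sqrt{d^2-d_k^2}+\sqrt{d^2-d_l^2},\qquad\forall k,l\ge1.
\]
Hence $\{x_n\}$ converges to some $x^*$. The graphs of $B_1$ and $B_2$ are closed, so \eqref{graph} and \eqref{res} give $x^*\in\Omega$. Finally, $g_n(p)\ge0$ becomes in the limit $\|x^*-x_1\|^2+\|p-x^*\|^2\le\|p-x_1\|^2$. As $p\in\Omega$ was arbitrary, $x^*$ is the unique point of $\Omega$ nearest to $x_1$.
\end{proof}

\begin{remark}
The proof in \cite{ZTL} relies on weak sequential compactness, the demiclosedness principle, the lemma of \cite{MX}, firm nonexpansiveness of the resolvents and their complements, and the closedness and convexity of $\Omega$. None of these is invoked above. The only tool added is Lemma \ref{mult}, and the relation \eqref{agg} that it provides serves both for the existence of the iterates and for their convergence. The multipliers never have to be computed or estimated.
\end{remark}

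\begin{remark}
Condition (P3) serves only to produce an infinite set along which \eqref{res} holds, and it is not necessary. With $\tau_n=\sigma_n(2-\sigma_n)\le1$, it may be replaced by
\[
\sum_n\tau_n\min\{1,\beta_n\}^2=\infty,
\]
which lets both parameters tend to zero slowly. Indeed, Step 2 gives $\sum\|x_{n+1}-x_n\|^2\le d^2$, and so $\sum\|z_n-x_{n+1}\|^2<\infty$. Since $x_{n+1}\in C_n$, both $\sum\theta_n$ and $\sum\|z_n-u_n\|^2$ are finite. By (P2), $\tau_n\|r_n\|^2\le\|A\|^2\theta_n$ and $\tau_n\|\gamma_nA^*r_n\|^2\le4\theta_n$. As $s_n=z_n-u_n-\gamma_nA^*r_n$, we get $\sum\tau_n(\|r_n\|^2+\|s_n\|^2)<\infty$. Thus $(\|r_n\|+\|s_n\|)/\min\{1,\beta_n\}\to0$ along some infinite set, and \eqref{res} holds along that set.
\end{remark}

\subsection{Strong convergence of the inertial shrinking projection algorithm}

Let $z_n$, $u_n$, $C_n$ and $Q_n$ be given by the formulas above, and put $D_1=H_1$ and $D_{n+1}=D_n\cap C_n$.

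\medskip
\noindent\textbf{Algorithm 3.2} (\cite{ZTL}). Choose $x_0,x_1\in H_1$, and set $x_{n+1}=P_{D_{n+1}}x_1$ for $n\ge1$.

\smallskip
\noindent\textbf{Algorithm 3.3} (\cite{ZTL}). Choose $x_0,x_1\in H_1$, and set $x_{n+1}=P_{D_{n+1}}x_n$ for $n\ge1$.

\begin{theorem}\label{shr}
Under the assumptions of Theorem \ref{main}, Algorithm 3.2 is well defined, and $\{x_n\}$ converges strongly to $P_\Omega x_1$.
\end{theorem}

\begin{proof}
By Lemma \ref{cut} and induction, the closed convex sets $D_n$ contain $\Omega$, so the iterates exist. By (II), $D_n\subset Q_n$. Hence $\Omega\subset Q_n$ and $x_{n+1}\in C_n\cap Q_n$, and Step 2 applies unchanged. For $n\ge k$ we have $x_n\in D_k\subset Q_k$. So \eqref{key} holds, and the rest of Step 3 finishes the proof.
\end{proof}

The same limit is claimed for Algorithm 3.3 in \cite[Theorem 3.3]{ZTL}. That claim fails even for constant parameters, as Example \ref{ex3} shows.

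\section{Theoretical applications}\label{s4}

\subsection{Other split problems}

Theorems \ref{main} and \ref{shr} allow arbitrary maximal monotone mappings. They therefore apply to the split variational inequality, saddle point and minimization problems, which are written as instances of the SVIP in \cite[Section 4]{ZTL}.

\subsection{Fixed point problem}

The argument also gives a Cauchy proof for the basic hybrid method of \cite{NT}. Let $S:H\to H$ be a nonexpansive mapping with a fixed point, and run the last three lines of Algorithm 3.1 with $z_n=x_n$, $u_n=Sx_n$ and $\theta_n=0$. Each $f_n$ is nonnegative at the fixed points of $S$. So Step 1 and the first part of Step 2 give \eqref{agg} and $Sx_n-x_n\to0$. For fixed $k$, the inequality
\[
\|Sx_k-x_n\|\le\|x_k-x_n\|+\|Sx_n-x_n\|
\]
gives $\liminf_nf_k(x_n)\ge0$. As in Step 3, $\{x_n\}$ is Cauchy. Its limit is a fixed point by continuity, and it is the one nearest to $x_1$ by the last lines of Step 3.

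\section{Counterexamples}\label{s5}

In all three examples $\alpha_n=0$, conditions (C1)--(C2) and (P1)--(P2) hold, and $\Omega\ne\emptyset$. We write $N_E$ for the normal cone mapping of a nonempty closed convex set $E$. It is maximal monotone, and all its resolvents equal $P_E$.

\begin{example}[small $\beta_n$]\label{ex1}
Take $H_1=H_2=\mathbb R$, $A=B_1=I$ and $B_2=0$, so that $\Omega=\{0\}$. Let $\sigma_n=1$, $\beta_n=2^{-n}$ and $x_1=1$. Then $\gamma_n=\theta_n=0$ and $u_n=x_n/(1+\beta_n)$. If $0<x_n\le1$, then $C_n=(-\infty,(x_n+u_n)/2]\subset Q_n$, and Algorithm 3.1 gives
\[
x_n>x_{n+1}=(x_n+u_n)/2\ge e^{-\beta_n}x_n.
\]
Hence $x_n\ge e^{-1}$ for all $n$, and $\{x_n\}$ does not converge to $0$.
\end{example}

\begin{example}[small $\sigma_n$]\label{ex2}
Take $H_1=H_2=\mathbb R$, $A=I$, $B_1=N_{(-\infty,1]}$ and $B_2=N_{\{0\}}$, so that $\Omega=\{0\}$. Let $\beta_n=1$, $x_1=2$ and $t_n=4^{1-n}$, and define $\sigma_n\in(0,1)$ by
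\[
\sigma_n(2-\sigma_n)(1+t_n)^2=t_n^2/2.
\]
Suppose that $x_n=1+t_n$, as is true for $n=1$. Then $r_n=x_n$, $\gamma_n=\sigma_n$ and $\theta_n=t_n^2/2$. The number $w_n=(1-\sigma_n)x_n$ is positive and $w_n^2=x_n^2-\theta_n>1$, so $u_n=1$. Thus $f_n(x)=2t_n(1+t_n/4-x)$, and Algorithm 3.1 gives $x_{n+1}=1+t_{n+1}$. Hence $x_n\to1\notin\Omega$.
\end{example}

In both examples the sets $C_n$ decrease, so Algorithm 3.2 produces the same iterates. Thus Theorems 3.1 and 3.2 of \cite{ZTL} both need an additional hypothesis.

\begin{example}[Algorithm 3.3]\label{ex3}
Take $H_1=H_2=\mathbb R^2$, $A(\xi,\eta)=(\xi,2\eta)$, $B_1=0$ and $B_2=N_E$ with $E=(-\infty,0]^2$, so that $\Omega=E$. Let $\beta_n=\sigma_n=1$ and $x_1=(4,1)$. Here $s_n=0$, and \eqref{id} gives $C_n=\{x:\langle r_n,v_n-Ax\rangle\ge0\}$.

First, $v_1=0$ and $r_1=(4,2)$, so $C_1=\{\xi+\eta\le0\}$ and $x_2=(3/2,-3/2)$. Next, $v_2=(0,-3)$ and $r_2=(3/2,0)$, so $C_2=\{\xi\le0\}$ and $x_3=P_{C_1\cap C_2}x_2=(0,-3/2)$. From then on $r_n=0$ and the sequence is constant. Its limit differs from $P_\Omega x_1=(0,0)$.
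\end{example}

\section{Conclusion}

Strong convergence of the self-adaptive inertial hybrid algorithm follows from the cut identity \eqref{id}, the multiplier relation \eqref{agg} and completeness, with no use of the weak topology. The same reasoning covers the shrinking algorithm anchored at $x_1$. Neither result holds under (P1)--(P2) alone, and both hold once $\beta_n$ and $\sigma_n$ stay away from zero along a common subsequence.

\end{document}
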